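# The Distance to OPTA of Dimension Reducing Shannon-Kotel'nikov Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how close any code, and hence any Shannon-Kotel'nikov (S-K) mapping, can come to the optimal performance theoretically attainable (OPTA) when $M$ i.i.d. Gaussian samples are sent over $N<M$ uses of a Gaussian channel under mean squared error. At fixed SNR, with $N\to\infty$ and $N/M\to r\in(0,1)$, the smallest gap has exact order $\sqrt{(\ln N)/N}$ dB, and all codes that approach OPTA have a threshold effect. If instead the SNR tends to infinity, the smallest gap is $(10/\ln 10)(\ln(M-N)+O(1))/M$ dB, uniformly over all $M>N$.

## I. Introduction

This paper continues the study of S-K mappings by Floor and Ramstad [1], [2]. They ask for the best performance possible at finite delay [2], and search in [1] for surfaces that stay close to OPTA. We treat dimension reduction for an i.i.d. Gaussian source, a Gaussian channel with an average power constraint, and mean squared error. Performance is measured by the *loss*
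$$L=\frac M2\ln\frac{\mathrm{SDR}_{\mathrm{OPTA}}}{\mathrm{SDR}},$$
where SDR is the signal-to-distortion ratio. The gap to OPTA is then about $8.69\,L/M$ dB. Let $L^*$ be the infimum of $L$ over all encoders and decoders.

1. *Fixed SNR.* If $N\to\infty$ and $N/M\to r\in(0,1)$, then $L^*$ has exact order $\sqrt{N\ln N}$ (Theorem 6). No analog mapping improves on the order attained by separate source and channel coding.
2. *Threshold effect.* In the same regime, encoders that approach OPTA lose a fixed number of dB after any fixed small increase of the noise (Theorem 7). Smooth surfaces with uniformly bounded metric tensor therefore stay away from OPTA.
3. *High SNR.* For every $M>N$, all limit points of $L^*$ as the SNR grows lie between $\max\{\frac12\ln(M-N)-C,\,c\}$ and $\frac12\ln(M-N)+\frac43$, where $c,C>0$ are absolute constants (Theorems 8 and 9). Up to a bounded term, the codimension alone sets the loss.

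Lower bounds in finite dimension have been derived from generalized data processing inequalities [3], [4]. Second order results are known for the probability of excess distortion [5], [6], but they do not determine the mean distortion. The closest work is by Kochman, Ordentlich and Polyanskiy [7]. Building on [8], they prove an $\Omega(N^{-1/2})$ gap for a binary source and channel under dimension *expansion*, and note that their method does not reach dimension reduction. We borrow their idea of perturbing the noise level. The Hellinger argument in Section III-C is in the spirit of [3], [4], and the construction in Section IV is of hybrid digital-analog type [9].

The analysis in [1] splits the error into an approximation term, a first order term and curvature terms. We make the same split for arbitrary codes and study it through conditionally independent copies. The constants in the lower bounds are not optimized, and the exact optimum for given $M,N$ is not determined.

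## II. Useful theorems and tools from information theory

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\phi_t$ for the density of $\mathcal N(0,tI)$, $\phi=\phi_1$, and $\Omega_k$ for the volume of the unit ball in $\mathbb R^k$. Basic properties of differential entropy $h$ and divergence $D$ are found in [10].

**Theorem 1** (Fisher information [10], [11]). Let $Y_t=Z+\sqrt t\,n\in\mathbb R^N$, where $E|Z|^2\le NP$ and $n$ is an independent standard Gaussian vector. The Fisher information $J(Y_t)=E|E[n|Y_t]|^2/t$ is nonincreasing in $t$, and
$$\frac{d}{dt}h(Y_t)=\frac12J(Y_t),\qquad J(Y_t)\ge\frac N{P+t}.$$

**Theorem 2** (Talagrand [12]). A vector $e$ with law $\mu$ can be coupled to a standard Gaussian vector $w$ so that $E|e-w|^2\le2D(\mu\|\phi)$. In particular, $|Ee|^2\le 2D(\mu\|\phi)$.

**Theorem 3** (Verdú [13]). Let $\mu,\nu$ be laws on $\mathbb R^M$ with finite second moments, and put $\mu_u=\mu*\phi_u$, $\nu_u=\nu*\phi_u$. Then
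$$\int_0^\infty E_{\mu_u}|\nabla\ln\mu_u-\nabla\ln\nu_u|^2\,du\le 2D(\mu\|\nu).$$

**Theorem 4** (Zador [14]). As $m\to\infty$, the best $m$-point quantizer for the uniform law on $[0,\ell]^k$ has distortion $(1+o(1))G_k\ell^2m^{-2/k}$ per dimension. Here $G_1=1/12$ and $G_k\le\Gamma(1+2/k)/(k\Omega_k^{2/k})$.

**Theorem 5** (Gallager [15], Rogers [16]).

i) For a Gaussian channel with unit noise variance, fixed $P>0$ and large $N$, there are codes with $(1+P)^{N/2}e^{-O(\sqrt{N\ln N})}$ codewords of energy at most $NP$ and maximal error probability at most $N^{-2}$.

ii) For $M\ge9$, a ball of radius $R>1$ in $\mathbb R^M$ can be covered by $O(M^{5/2}R^M)$ unit balls.

**Hermite expansion** [17]: A square integrable function of a standard Gaussian vector $n$ has an orthogonal expansion $F=\sum_{j\ge0}F_j$, where $F_j$ is a combination of Hermite polynomials of degree $j$. If $\omega$ is an independent copy of $n$ and $0<t<1$, then
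$$E\big[F(\sqrt t\,n+\sqrt{1-t}\,\omega)\,\big|\,n\big]=\sum_j t^{j/2}F_j(n).\tag{1}$$

## III. New theorems on the performance of S-K mappings

### A. Codes and their loss

**Definition 1.** An $M$:$N$ *code* at SNR $P$ consists of measurable maps $f:\mathbb R^M\to\mathbb R^N$ and $S:\mathbb R^N\to\mathbb R^M$. The source is $X\sim\mathcal N(0,vI)$. The channel input $Z=f(X)$ satisfies $E|Z|^2\le NP$, and the output is $Y=Z+n$, with $n\sim\mathcal N(0,I)$ independent of $X$. The error is $e=X-S(Y)$, and $\mathrm{SDR}=Mv/E|e|^2$. □

For a dimension reducing S-K mapping, $S$ parametrizes the surface. Shannon's bound reads $\mathrm{SDR}\le\mathrm{SDR}_{\mathrm{OPTA}}=(1+P)^{N/M}$. We may assume finite distortion, and we scale the source so that $E|e|^2=M$. Then $v=\mathrm{SDR}$ and
$$L=\frac N2\ln(1+P)-\frac M2\ln v .$$
The true density of $(X,Y)$ and an ideal one are
$$p(x,y)=\phi_v(x)\,\phi(y-f(x)),\qquad q(x,y)=\phi_{1+P}(y)\,\phi(x-S(y)).\tag{2}$$

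**Lemma 1.** Every code satisfies $D(p\|q)\le L$ and
$$h(X|Y)\ge\tfrac M2\ln(2\pi \mathrm e)-L,\qquad h(Y)\ge\tfrac N2\ln(2\pi \mathrm e(1+P))-L .$$

*Proof:* Since $h(X|Y)+h(Y)=h(X)+h(n)$,
$$L=\Big[\tfrac M2\ln(2\pi \mathrm e)-h(X|Y)\Big]+\Big[\tfrac N2\ln(2\pi \mathrm e(1+P))-h(Y)\Big].$$
The first bracket equals $E\,D(p(\cdot|Y)\|q(\cdot|Y))$. The second is at least $D(p_Y\|\phi_{1+P})$, by the power constraint. Both are nonnegative, and all three claims follow. □

### B. Fixed SNR

The output of a code near OPTA has almost the entropy of a Gaussian vector. We show that under dimension reduction it cannot also have the Fisher information of one.

**Proposition 1.** Let $N\to\infty$, $N/M\to r\in(0,1)$ and $P\to P_0\in(0,\infty)$. No sequence of codes satisfies both
$$L=o(N)\qquad\text{and}\qquad J(Y)\le\frac N{1+P}+o(N).$$

*Proof:* Suppose such a sequence exists. Then $v\to(1+P_0)^r$. Put $a=P/(1+P)$, and write $U\approx U'$ when $E|U-U'|^2=o(N)$.

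Let $s=E[n|Y]$. Since $E[s\cdot Y]=N$ and $E|Y|^2\le N(1+P)$, expanding $E|s-(1-a)Y|^2$ and using Theorem 1 gives
$$s\approx(1-a)Y,\qquad E|s|^2=N(1-a)+o(N).\tag{3}$$
By Lemma 1 and Theorem 2, applied conditionally on $Y$, there is a standard Gaussian $w$, independent of $Y$, with $e\approx w$. Hence
$$E|S(Y)|^2=M(v-1)+o(N).\tag{4}$$
Let $(X',w')$ be a conditionally independent copy of $(X,w)$ given $Y$. Put $Z'=f(X')$ and $n'=Y-Z'$. Note that $w'$ is independent of $(X,Y,w)$.

**Step 1: First order and curvature terms.** For fixed $X$, take the Hermite expansion in the noise,
$$S(f(X)+n)=\gamma(X)+A(X)n+\rho(X,n),$$
where $\rho$ collects all degrees $\ge2$. With $R=E|\rho|^2$, we have $E|X-\gamma|^2+E|A|^2+R=M$.

At noise variance $t<1$, use the decoder $y\mapsto E\,S(y+\sqrt{1-t}\,\omega)$. By (1), its total distortion is at most $M-(1-t)E|A|^2-(1-t^2)R$. By Shannon's bound, it is at least
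$$M\mathrm e^{-2L/M}\Big(\frac{1+P}{1+P/t}\Big)^{N/M}\ge M-2L-Na\,\frac{1-t}t .$$
Thus $E|A|^2+(1+t)R\le Na/t+2L/(1-t)$. Letting $t\to1$ slowly enough gives
$$E|A|^2+2R\le Na+o(N).\tag{5}$$

**Step 2: The curvature terms vanish.** We bound $I=I(Y;X'|X)$ from both sides. By (3),
$$Y-\frac{Z+Z'}{1+a}\approx\frac{n+n'-s}{1+a},\qquad E|n+n'-s|^2=2N-E|s|^2=N(1+a)+o(N).$$
Consequently, for some $m\ge0$,
$$E\big|Y-E[Y|X,X']\big|^2=\frac N{1+a}-m+o(N).\tag{6}$$
Now $I=h(n)-h(Y|X,X')$, so the Gaussian maximum entropy bound yields
$$2I\ge N\ln(1+a)+m-o(N).\tag{7}$$

We also have $I=h(X'|X)-h(X'|Y)$ and $X'-\gamma\approx An+\rho+w'$. Given $X$, the three terms on the right are mutually uncorrelated. Bound $h(X'|X)$ by the cross entropy with $\mathcal N(\gamma,I_M+AA^T)$, and bound $h(X'|Y)$ by Lemma 1. This gives
$$2I\le E\sum_{i=1}^N\ln(1+\sigma_i^2)+R+o(N),\tag{8}$$
where $\sigma_i$ are the singular values of $A$.

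Define
$$\chi(\sigma)=\ln(1+a)+\frac{\sigma^2-a}{1+a}-\ln(1+\sigma^2)\ge0 .$$
Combining (5), (7) and (8),
$$m+E\sum_i\chi(\sigma_i)+\frac{1-a}{1+a}\,R\le o(N).$$
All three terms are nonnegative, so each is $o(N)$.

On $[0,\infty)$, the function $\chi$ vanishes only at $\sqrt a$, has positive second derivative there, and grows quadratically. Hence $\chi(\sigma)\ge c(\sigma-\sqrt a)^2$, with $c>0$ depending only on $P_0$. Replacing every singular value of $A$ by $\sqrt a$ therefore gives an $M\times N$ matrix $B=B(X)$ with
$$B^TB=aI_N,\qquad S(Y)\approx\gamma(X)+Bn.\tag{9}$$

**Step 3: Exchanging the two copies.** Estimate $Y$ by $Z+B^T(X'-\gamma)/(1+a)$. By (9), the estimation error is $\approx(n-B^Tw')/(1+a)$, which has mean square $N/(1+a)$. By (6) and $m=o(N)$, this estimate is $\approx E[Y|X,X']$. Using (9) once more,
$$(1+a)\big(Y-E[Y|X,X']\big)\approx n-B^Tw',$$
$$(1+a)\big(S(Y)-E[S(Y)|X,X']\big)\approx Bn-BB^Tw'.$$
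The left sides do not change when the two copies are exchanged. With $B'=B(X')$, it follows that
$$n-B^Tw'\approx n'-B'^Tw,\qquad Bn-BB^Tw'\approx B'n'-B'B'^Tw .$$
Take conditional expectations given $(X,Y,w)$. With $\bar B=E[B|Y]$, $d=E[Bn|Y]$ and $Q=E[BB^T|Y]$, we obtain
$$n\approx s-\bar B^Tw,\qquad Bn\approx d-Qw .$$
Since $w$ is independent of $Y$, taking mean squares gives
$$E|\bar B|^2=Na+o(N),\qquad E|d|^2+E|Q|^2=Na+o(N).$$
We have $Q\succeq\bar B\bar B^T$, and $\bar B$ has rank at most $N$. Hence $|Q|^2\ge|\bar B|^4/N$, and by Jensen's inequality
$$E|d|^2\le Na(1-a)+o(N).\tag{10}$$

**Step 4: The source variance is too small.** By (9), $E[d\cdot S(Y)]=E[Bn\cdot S(Y)]=Na+o(N)$. The Cauchy-Schwarz inequality, (4) and (10) give
$$(Na)^2\le Na(1-a)\,M(v-1)+o(N^2).$$
In the limit this reads $rP_0\le(1+P_0)^r-1$, which is false for $0<r<1$. □

**Theorem 6** (Loss at fixed SNR). Fix $P>0$ and $r\in(0,1)$. There are $c,C>0$, depending only on $P$ and $r$, such that if $N\to\infty$ and $N/M\to r$, then eventually
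$$c\sqrt{N\ln N}\le L^*\le C\sqrt{N\ln N}.$$

*Proof:* If the lower bound fails, some sequence of codes with $N/M\to r$ has $L=o(\sqrt{N\ln N})$. Let $Y_t=Z+\sqrt t\,n$. Theorem 1, Lemma 1 and the maximum entropy bound give, for every $t>1$,
$$\int_1^t\Big(J(Y_u)-\frac N{P+u}\Big)du\le2L.\tag{11}$$
Put $\tau=\sqrt{(\ln N)/(2N)}$. Since $L/\tau=o(N)$, some $t\in[1,1+\tau]$ has
$$J(Y_t)\le\frac N{P+t}+o(N).\tag{12}$$

We next show that the code still works at this noise level. Let $\delta=N^{-1/16}$ and $\mathcal B=\{|e|^2>M(1+\delta)\}$. The Chernoff bound gives $q(\mathcal B)\le \mathrm e^{-M\delta^2/8}$. By Lemma 1 and data processing,
$$p(\mathcal B)\le\frac{8(L+\ln2)}{M\delta^2}\le N^{-3/8+o(1)}.$$
The likelihood ratio $\phi_t(n)/\phi(n)$ has second moment $(1-(t-1)^2)^{-N/2}\le N^{1/4+o(1)}$. By Cauchy-Schwarz, the probability of $\mathcal B$ also tends to zero at noise variance $t$.

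Project the decoder output onto the ball of radius $2\sqrt{Mv}$. This does not increase the error when $X$ lies in that ball, which happens with probability tending to one. The new error has fourth moment $O(N^2)$. Its mean square at noise variance $t$ is therefore at most $M+o(N)$.

Dividing the channel signals by $\sqrt t$ now gives codes at SNR $P/t\to P$ with loss $o(N)$. By (12), their Fisher information is at most $N/(1+P/t)+o(N)$. This contradicts Proposition 1.

The upper bound is the usual separation argument. For a unit variance source, a ball of squared radius $M+O(\sqrt{N\ln N})$ contains $X$ with probability at least $1-N^{-2}$. Cover it with equal balls, one for each codeword of Theorem 5 i). By Theorem 5 ii), a squared radius of
$$M(1+P)^{-N/M}\big(1+O(\sqrt{(\ln N)/N})\big)$$
suffices. Transmit the index of a ball containing $X$ and reconstruct at its center. Overload and decoding errors add $O(1)$ to the total distortion, by Cauchy-Schwarz. Hence $L=O(\sqrt{N\ln N})$. □

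S-K mappings are valued for degrading gradually with the noise. The next theorem shows that this is incompatible with approaching OPTA.

**Theorem 7** (Threshold effect). Fix $P>0$ and $r\in(0,1)$. There is $c>0$ with the following property. Let codes at SNR $P$ satisfy $N\to\infty$, $N/M\to r$ and $L=o(N)$. For any fixed $t\in(1,2]$, use the same encoders at noise variance $t$, with arbitrary decoders. Their loss $L_t$, measured against OPTA at SNR $P/t$, satisfies $\liminf L_t/N\ge c$.

*Proof:* The integrand in (11) is nonnegative and $J(Y_u)$ is nonincreasing. For $1<t'<t$, this gives
$$J(Y_t)\le \frac N{P+t'}+\frac{2L}{t-t'}.$$
Letting $t'\to t$ slowly proves (12) for the fixed $t$.

Suppose no $c$ works. After rescaling the channel, we can then pick for each $i$ one code at an SNR $P_i\in[P/2,P]$ with
$$N\ge i,\quad |N/M-r|\le\frac1i,\quad L\le \frac Ni,\quad J(Y)\le \frac N{1+P_i}+\frac Ni.$$
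A subsequence along which $P_i$ converges contradicts Proposition 1. □

**Corollary 1.** Fix $P>0$, let $N\to\infty$ with $N/M\to r\in(0,1)$, and take unit source and noise variances. If the decoders have a common Lipschitz constant, then $\liminf L/N>0$. This applies in particular to $C^1$ surfaces $S:\mathbb R^N\to\mathbb R^M$ whose metric tensors have uniformly bounded eigenvalues.

*Proof:* Raising the noise variance to $t$ adds $O(\sqrt{N(t-1)})$ to the root mean square error. If $L=o(N)$ along a subsequence, then $\limsup L_t/N=O(\sqrt{t-1})$ along it. For $t$ near 1, this contradicts Theorem 7. □

### C. High SNR and arbitrary codimension

Let $k=M-N\ge1$. In this subsection all constants are absolute, so no error term may grow with $N$ when $k$ is fixed.

Let $p,q$ be any densities of the form (2). Neither the power constraint nor the scaling $E|e|^2=M$ is needed before Theorem 8. Let $\pi$ be a third density, with
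$$K=D(\pi\|p)+D(\pi\|q)<\infty .$$
Expectations are under $\pi$ unless marked otherwise. We keep the notation $n=Y-f(X)$ and $e=X-S(Y)$; both have finite second moments because $K<\infty$. Define
$$b(X)=E[e|X],\qquad\beta=E|b|^2 .$$
The number $\beta$ plays the role of the approximation distortion in [1]. As before, $X'$ is a conditionally independent copy of $X$ given $Y$. Let $\mu_x$ be its law given $X=x$.

**Lemma 2.** With $\Delta=E\,D(\mu_X\|\mathcal N(X,2I))$,
$$\beta\ge k\ln2-2K,\qquad\Delta\le\tfrac32\beta+4K .$$

*Proof:* Let $Y^*$ be a conditionally independent copy of $Y$ given $X$, and put $n^*=Y^*-f(X)$ and $e^*=X-S(Y^*)$. The conditional densities satisfy
$$\pi(X|Y)\,\pi(Y^*|X)=\pi(Y^*|Y)\,\pi(X|Y,Y^*).$$
Compare these four factors, in order, with the Gaussian densities
$$\phi(e),\qquad\phi(n^*),\qquad\phi_2(n^*-n),\qquad\phi_{1/2}\big((e+e^*)/2\big).$$
The first two conditional divergences sum to at most $K$. Call the third $\Delta^*$. The fourth is nonnegative. Put $m=E|E[n|X]|^2$, so that $E[n\cdot n^*]=m$ and $E[e\cdot e^*]=\beta$. When we take expected logarithms, $E|e|^2$ and $E|n|^2$ cancel, leaving
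$$\Delta^*+\frac m2+\frac k2\ln2\le\frac\beta2+K.\tag{13}$$
This proves the first claim.

Put $J=E|E[n|Y]|^2$. The same argument with $X$ and $Y$ exchanged gives
$$\Delta-\frac k2\ln2\le\frac J2+K.\tag{14}$$
By Theorem 2, $E|E[n^*-n|Y]|^2\le4\Delta^*$. Also $E|E[n^*|Y]|^2\le m$. Hence
$$J\le(2\sqrt{\Delta^*}+\sqrt m)^2\le6(\Delta^*+m/2).$$
Inserting this and (13) into (14) proves the second claim. □

The next lemma shows that the direction of $b$ is partly visible in a noisy version of $X$. Let $u$ be uniform on $[1,2]$ and $\omega$ standard Gaussian, independent of each other and of all else. Put
$$W=X'+\sqrt u\,\omega,\qquad\xi=\frac{(1+u)X+W}{2+u}.\tag{15}$$

**Lemma 3.** If $K\le10^{-4}k$, then $\beta\ge0.69k$, and there is a vector $\theta=\theta(u,\xi)$ with
$$E|\theta|^2\le4\beta,\qquad E[b\cdot\theta]\ge\beta/4 .$$

*Proof:* Lemma 2 gives $\beta\ge0.69k$, so $\sqrt{K/\beta}\le0.0121$.

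Let $\nu_x$ be the law of $x'$ given $x$ under the density $\pi(y)\phi(x-S(y))\phi(x'-S(y))$. The divergence of the law of $(Y,X,X')$ from this density is at most $2K$. Thus $E\,D(\mu_X\|\nu_X)\le2K$.

Convolve each of $\mu_X$, $\nu_X$ and $\mathcal N(X,2I)$ with $\phi_u$. Let $g_\mu,g_\nu,g_0$ be the gradients of the resulting log densities at $W$. By Theorem 3,
$$E|g_\mu-g_\nu|^2\le4K,\qquad E|g_\mu-g_0|^2\le2\Delta\le3\beta+8K.\tag{16}$$
Direct differentiation gives
$$g_0=\frac{X-W}{2+u}=\frac{\xi-W}{1+u},\qquad g_\nu=\frac{\bar S-W}{1+u}.$$
Here $\bar S$ is the mean of $S(y)$ under the density proportional to
$$\pi(y)\exp\Big(-\frac{2+u}{2(1+u)}\,|\xi-S(y)|^2\Big).$$
So $\theta=g_0-g_\nu$ depends only on $(u,\xi)$, and (16) gives $E|\theta|^2\le4\beta$.

Since $E[g_\mu|X,u]=0$, (16) also gives $|E[b\cdot g_\nu]|\le2\sqrt{K\beta}$. By Theorem 2,
$$E[b\cdot(X-X')]=\beta-E\big[b\cdot E[e|Y]\big]\ge\beta-\sqrt{2K\beta}.$$
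Finally $E[1/(2+u)]=\ln\frac43$, and therefore
$$E[b\cdot\theta]\ge\big(\beta-\sqrt{2K\beta}\big)\ln\tfrac43-2\sqrt{K\beta}\ge\beta/4 .\qquad\square$$

**Proposition 2** (Thin level sets). There are constants $c_0,C_0>0$ with the following property. Let $\pi$ be positive, $K\le k/C_0$ and $v\ge C_0M/k$. Let $V:\mathbb R^M\to\mathbb R$ satisfy, for all $x,\tilde x$,
$$V(\tilde x)\le V(x)+\big(b(x)-x/v\big)\cdot(\tilde x-x)+\tfrac12|\tilde x-x|^2.\tag{17}$$
Then there are a number $\beta_0\ge k/2$ and a function $\psi(x,y)\in[0,1]$ such that, for every interval $\mathcal I$,
$$E_\pi\psi\ge c_0(k/\beta_0)^{1/9},\qquad E_q\big[\psi\,\mathbf 1\{V(X)\in \mathcal I\}\big]\le \frac{C_0|\mathcal I|}{\sqrt{\beta_0}}.\tag{18}$$

*Proof:* **Truncation.** Let $\eta>0$ be a small constant. Let $j\ge0$ be the least integer with $\pi(|b|^2>2^jk)\le\eta2^{-j/10}$, which exists by Markov's inequality. Put $T=2^jk$, and let $\pi_0$ be $\pi$ conditioned on $|b(X)|^2\le T$.

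Conditioning on this event does not change $b$. It replaces $K$ by at most $(K+2h_2(\eta))/(1-\eta)$, where $h_2$ is the binary entropy. For $\eta$ small and $C_0$ large, this is at most $10^{-4}k$. Lemma 3 thus applies to $\pi_0$. Let $\theta$ be the resulting vector, and put $\beta_0=E_{\pi_0}|b|^2\ge0.69k$.

If $j\ge1$, minimality of $j$ gives $\pi(T/2<|b|^2\le T)\ge\eta(2^{1/10}-1)2^{-j/10}$. In all cases, therefore, $\beta_0\ge c\,2^{-j/10}T=c\,2^{9j/10}k$. It follows that
$$\beta_0/T\ge c'(k/\beta_0)^{1/9}.\tag{19}$$

**The event under $\pi$.** Put $\delta=\sqrt{\beta_0}/32$ and
$$\mathcal G=\{\theta\ne0,\ (b(X)-X/v)\cdot\theta\ge\delta|\theta|\}.$$
Let $\psi(x,y)$ be the probability of $\mathcal G$ when $X=x$, $X'\sim\pi_0(\cdot|y)$, and $u,\omega$ are drawn as in (15).

The variational formula for divergence, applied to $|X|^2/(4v)$, gives $E_{\pi_0}|X|^2\le2Mv$. Hence $E_{\pi_0}|X/v|^2\le\delta^2$ for large $C_0$. Under $\pi_0$ we have
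$$b\cdot\theta\le\big(\delta+|X|/v+\sqrt T\,\mathbf 1_{\mathcal G}\big)|\theta| .$$
Lemma 3 and Cauchy-Schwarz now give
$$\beta_0/4\le\big(2\delta+\sqrt{T\,E_{\pi_0}\psi}\big)\,2\sqrt{\beta_0}.$$
Thus $E_{\pi_0}\psi\ge\beta_0/(256T)$. Together with (19), this proves the first bound in (18).

**The event under $q$.** Draw $(X,Y)\sim q$, and then draw $X',u,\omega$ as above. Given $(Y,X',u)$, the vector $X$ is $\mathcal N(S(Y),I)$, and $\xi$ is a Gaussian observation of it. Given $(Y,X',u,\xi)$, the vector $\theta$ is therefore fixed, and $X$ is Gaussian with covariance
$$\frac{u}{u+(1+u)^2}\,I\succeq\frac2{11}I .$$

Assume $\theta\neq0$, and condition also on the component of $X$ orthogonal to $\theta$. Then $X$ is Gaussian on a line. Take two points of this line in $\mathcal G\cap\{V\in \mathcal I\}$, at distance $\ell\le\delta$. Apply (17) at the one lying further in the direction $\theta$. The two values of $V$ differ by at least $\delta\ell-\ell^2/2\ge\delta\ell/2$, so $\ell\le2|\mathcal I|/\delta$.

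Cut the line into segments of length $\delta$. Each meets $\mathcal G\cap\{V\in \mathcal I\}$ in a set of length at most $2|\mathcal I|/\delta$. The maxima of the Gaussian density over the segments sum to $O(1+1/\delta)=O(1)$. This proves the second bound in (18). □

**Theorem 8** (Codimension bound). There are absolute constants $c,C>0$ such that every $M$:$N$ code satisfies the following.

i) If $M>N$ and $(1+P)^{N/M}\ge CM/(M-N)$, then
$$L\ge\max\big\{\tfrac12\ln(M-N)-C,\ c\big\}.$$

ii) If $M<N$ and $1+P\ge CN/(N-M)$, then $L\ge c\sqrt{N-M}$.

*Proof:* Put $k=|M-N|$. In both parts we may assume $L\le k/C_0$, since otherwise the claim is immediate.

i) For large $C$, we have $v=(1+P)^{N/M}\mathrm e^{-2L/M}\ge C_0M/k$. By Lemma 1 and Jensen's inequality,
$$H=\iint\sqrt{pq}\ \ge\ \mathrm e^{-L/2}.$$
Define
$$F(x,z)=\int\sqrt{\phi(y-z)\,q(x,y)/\phi_v(x)}\;dy .$$
This function is positive and continuous, and it tends to zero as $|z|\to\infty$. Replace $f(x)$ by a measurable maximizer of $F(x,\cdot)$. This can only increase $H$, and the power constraint is not used again.

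With the new $p$, put $\pi=\sqrt{pq}/H$ and $V(x)=-2\ln F(x,f(x))$. Then
$$K=-2\ln H\le L,\qquad \pi(x)=\phi_v(x)\,\mathrm e^{(K-V(x))/2}.\tag{20}$$
Since $F(\tilde x,f(\tilde x))\ge F(\tilde x,f(x))$,
$$V(\tilde x)-V(x)\le-\frac{|\tilde x|^2-|x|^2}{2v}-2\ln E\Big[\mathrm e^{-(|\tilde x-S(Y)|^2-|x-S(Y)|^2)/4}\,\Big|\,X=x\Big].$$
Jensen's inequality turns this into (17), so Proposition 2 applies.

Let $\mathcal I_i=(K+i-1,K+i]$ for $i\in\mathbb Z$. By (20), $p(V\in \mathcal I_i)\le\min\{1,\mathrm e^{i/2}\}$ and $\pi(V>K+m)\le \mathrm e^{-m/2}$. Apply Cauchy-Schwarz to $\psi\sqrt{pq}$ on each set $\{V\in \mathcal I_i\}$ and use (18). Summing over $i\le m$, for an integer $m\ge0$, gives
$$c_0(k/\beta_0)^{1/9}\le \mathrm e^{-m/2}+(m+5)\sqrt{C_0}\;\mathrm e^{K/2}\beta_0^{-1/4}.$$
Choose $m=O(1+\ln(2\beta_0/k))$ so that $\mathrm e^{-m/2}$ is at most half the left side. Since $\frac14-\frac19>\frac18$, we obtain
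$$\mathrm e^{K/2}\ge c\,k^{1/4}(\beta_0/k)^{1/8}.\tag{21}$$
As $\beta_0\ge k/2$, this proves $L\ge\frac12\ln k-C$.

It remains to exclude very small $K$. If $K\le1$, then (21) bounds $\beta_0$ by a constant, so $E_\pi\psi\ge c_1>0$. Cauchy-Schwarz in the definition of $F$ gives $E_p\mathrm e^{-V}\le1$, while $E_p\mathrm e^{-V/2}=H$. Hence
$$E_p(\mathrm e^{-V/2}-1)^2\le2-2H\le K,$$
and $p(|V|>\epsilon)=O(K/\epsilon^2)$ for $0<\epsilon<1$. By Pinsker's inequality, both $p$ and $q$ are within $\sqrt K$ of $\pi$ in total variation. Using (18) with $\mathcal I=[-\epsilon,\epsilon]$,
$$c_1\le O\big(\epsilon+K/\epsilon^2+\sqrt K\big).$$
Taking $\epsilon$ to be a small constant shows that $K\ge c$.

ii) The form (2) is symmetric under the exchange $(X,f,v,p)\leftrightarrow(Y,S,1+P,q)$. Apply Proposition 2 after this exchange, with $\pi=p$ and $V(y)=-\ln(p_Y(y)/\phi_{1+P}(y))$. Condition (17) follows from Jensen's inequality applied to $p_Y(y)=E\,\phi(y-Z)$.

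Lemma 1 and Pinsker's inequality give $E|V|\le L+\sqrt{2L}$. Both expectations in (18) are now under $p$. So for every $\ell>0$,
$$c_0(k/\beta_0)^{1/9}\le \frac{E|V|}\ell+\frac{2C_0\ell}{\sqrt{\beta_0}}.$$
Optimizing over $\ell$ gives $E|V|\ge c\sqrt{\beta_0}\,(k/\beta_0)^{2/9}\ge c'\sqrt k$. Since $k\ge1$, the claim follows. □

Part ii) shows that a loss logarithmic in the codimension is impossible under dimension expansion. Under dimension reduction it can be attained, as we show next.

## IV. New results on mapping construction using flat sheets

The mapping quantizes $k=M-N$ coordinates and sends the other $N$ linearly. This splitting is only local. The resulting sheets are rearranged in the channel space, which avoids the loss of slope found for split mappings in [1].

**Theorem 9.** For every $M>N$, piecewise affine mappings achieve
$$\limsup_{P\to\infty}L\le\tfrac12\ln(M-N)+\tfrac43 .$$

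*Proof:* We now take unit source variance and noise variance $\sigma^2\to0$. Let $\lambda>0$ be a radial function on $\mathbb R^M$ that takes the values $\lambda_j$ on finitely many shells $\mathcal D_j$, the last one unbounded. It prescribes the channel volume spent per unit of source volume. Put
$$\Lambda(\varrho)=\int_{|x|\le\varrho}\lambda(x)\,dx,\qquad T=\ln^2(1/\sigma),\qquad d_j=\big(G_k^{k/2}\sigma^N/\lambda_j\big)^{2/M}.$$

**The mapping:** Cover $\mathcal D_j$ by those cubes of a grid of side $\ell_j=T\sqrt{d_j}$ that meet it. In each cube, quantize the last $k$ coordinates with the best quantizer for the uniform law having $\lceil G_k^{k/2}T^k\rceil$ points. Each quantizer point defines a flat $N$-dimensional *sheet* across the cube.

Tile the channel space by cubes of side $\sigma(T+2\sqrt T)$, listed by distance from the origin. List the sheets by the distance from the origin to the part of their cube that lies in their shell. Match the two lists in order.

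A vector $x\in\mathcal D_j$ is projected onto the nearest sheet in its cube. That sheet is scaled by $\sigma/\sqrt{d_j}$ and placed at the center of its channel cube. On each channel cube, the decoder inverts this affine map.

**Channel power:** The sheets of one source cube occupy channel volume $(1+o(1))\lambda_j\ell_j^M$. The channel cubes listed before the one containing $f(x)$ cover the ball of radius $|f(x)|-o(1)$. Hence, uniformly in $x$,
$$\Omega_N\big(|f(x)|-o(1)\big)_+^N\le(1+o(1))\Lambda(|x|)+o(1).$$
It follows that $E|f(X)|^4$ is bounded and that
$$\limsup_{\sigma\to0} E|f(X)|^2\le\Pi:=E\big(\Lambda(|X|)/\Omega_N\big)^{2/N}.$$

**Approximation distortion:** Bound the source density by its maximum on each cube. Since $\ell_j\to0$, these upper Riemann sums converge to $\Pr(X\in\mathcal D_j)$. By Theorem 4, the last $k$ coordinates contribute at most $(1+o(1))\,k\sum_jd_j\Pr(X\in\mathcal D_j)$.

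**Channel distortion:** If every noise component is smaller than $\sigma\sqrt T$ in magnitude, the correct sheet is decoded. On this event, the first $N$ coordinates contribute at most $N\sum_jd_j\Pr(X\in\mathcal D_j)$.

The complementary event has probability at most $2N\mathrm e^{-T/2}$. A sheet at distance $\varrho\ge2$ from the origin is preceded by channel volume at least a constant times $\varrho^M$. Therefore $|S(y)|=O(1+|y|)$, uniformly for small $\sigma$. By Cauchy-Schwarz, this event contributes less than any power of $\sigma$.

**Optimization:** The distortion per sample is thus at most
$$(1+o(1))\,\sigma^{2N/M}G_k^{k/M}E\lambda(X)^{-2/M}.$$
Choose $\sigma^2=(1+o(1))\Pi/(NP)$ to meet the power constraint. Then
$$\limsup_{P\to\infty} L\le\frac k2\ln G_k+\frac M2\ln E\lambda(X)^{-2/M}+\frac N2\ln\frac\Pi N.\tag{22}$$

Now consider $\lambda(x)=|x|^{-M(1-\zeta)}$ with $0<\zeta\le1$. Truncate it to $[1/R,R]$ and approximate the result uniformly by step functions. By dominated convergence as $R\to\infty$, the right side of (22) comes arbitrarily close to
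$$\frac k2\ln G_k+\frac M2\ln E|X|^{2(1-\zeta)}+\ln\frac{\Omega_M}{\zeta\,\Omega_N}+\frac N2\ln\frac{E|X|^{2\zeta M/N}}N.\tag{23}$$
The Appendix shows that (23) is below $\frac12\ln k+1.33$ for $\zeta=\sqrt{N/M}$. □

### A. Example: a 3:2 mapping

Take $M=3$, $N=2$ and $\lambda\equiv1$, and write $d=d_j$. Every piece of $S$ has the same metric tensor $(d/\sigma^2)I$. The sheets are equally spaced, at distance $\Delta\sim\sqrt{12d}$, and $d\sim\sigma^2/\Delta$. This piecewise continuous mapping thus has the constant metric and the $1/\Delta$ channel distortion sought in [1].

Since $E|X|^3=8\sqrt{2/\pi}$, formula (23) with $\zeta=1$ gives
$$\limsup_{P\to\infty}L\le\ln\frac{16}{3\sqrt{6\pi}}<0.206 .$$
The limiting gap to OPTA is therefore below $0.60$ dB. Each $3$:$2$ surface examined in [1] is reported there to drift away from OPTA as the SNR grows.

## Appendix: Evaluation of (23)

Let $\zeta=\sqrt{N/M}$ and $\alpha=\zeta M/N=\sqrt{M/N}$. Jensen's inequality gives $E|X|^{2(1-\zeta)}\le M^{1-\zeta}$. Since $(\ln\Gamma)'(x)\le\ln x$,
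$$\ln E|X|^{2\alpha}=\ln\frac{2^\alpha\,\Gamma(M/2+\alpha)}{\Gamma(M/2)}\le\alpha\ln M+\frac{\alpha^2}M=\alpha\ln M+\frac1N .$$
Stirling's formula gives
$$\Omega_m=(2\pi \mathrm e/m)^{m/2}(\pi m)^{-1/2}\mathrm e^{-\epsilon_m},\qquad0<\epsilon_m<\frac1{6m}.$$
On substitution, all terms in $\ln M$ and $\ln N$ cancel, and (23) is at most
$$\frac k2\ln(2\pi \mathrm eG_k)+\frac12+\frac16 .$$
For $k\ge2$ we have $\Gamma(1+2/k)\le1$, so Theorem 4 bounds the first term by $\frac12\ln(\pi k)+\frac1{12}$. The same bound holds for $k=1$, where $G_1=1/12$. Finally, $\frac12\ln\pi+\frac34<1.33$.
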